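# Sample Sizes for Decision Fusion with Correlations of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fusion of $N$ binary detectors whose joint distributions must be inferred from training examples. We assume that, under each hypothesis, the correlation coefficients of order greater than a fixed $k\ge2$ vanish and the firing probabilities are bounded away from 0 and 1. For all large $N$ and small $\epsilon$, we show that the number of examples necessary and sufficient to come within $\epsilon$ of the Bayes risk is

$$\min\left\{\frac{N^{\lfloor k/2\rfloor}}{\epsilon^4}+\frac1{\epsilon^{2k+2}},\ \frac{N^k}{\epsilon^2}\right\},$$

up to a power of $\ln N$. No sparsity is assumed, and $N$ and $\epsilon$ may be related in any way. The proof rests on two inequalities for nonnegative polynomials on the cube. We also give a polynomial-time procedure that uses $N^{\lfloor k/2\rfloor}(\epsilon^{-1}\ln N)^{O(1)}$ examples.

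**Keywords and Phrases:** Distributed decision fusion, correlation coefficients, minimax sample size, nonnegative polynomials.

## 1 Introduction

Rules for combining the decisions of several detectors are well understood when the error probabilities are known. Chair and Varshney [5] gave the optimal rule for independent detectors. For dependent detectors, it was expressed through correlation coefficients by Drakopoulos and Lee [8] and by Kam *et al.* [14]. Rao [22] asked how many training examples can replace this knowledge. His estimate for rules based on correlation coefficients contains the factor $2^{3N}$, and he regarded the empirical method as impractical in that case.

A standard remedy is to retain the coefficients up to some order $k$. About $N^k$ of them remain, and replacing each by its sample average calls for about $N^k/\epsilon^2$ examples. In this paper we determine how many examples are really needed.

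Consider a parallel suite of detectors with outputs $u\in\{0,1\}^N$. For a distribution $P$ of $u$, put

$$p_i=\mathbb E u_i,\qquad c_S=\mathbb E\prod_{i\in S}(u_i-p_i).$$

Fix $k\ge2$ and $0<\eta\le1/2$. We say that $P$ has *order $k$* if $p\in[\eta,1-\eta]^N$ and $c_S=0$ for $|S|>k$. With $\mu_p$ the product distribution of mean $p$, the Bahadur–Lazarsfeld expansion [2] is then

$$P(u)=P_{p,c}(u):=\mu_p(u)\sum_{|S|\le k}c_S\prod_{i\in S}\frac{u_i-p_i}{p_i(1-p_i)}.$$

The distributions $P_0,P_1$ under the hypotheses $H_0,H_1$ are unknown and have order $k$. The risk of a rule is $\pi_0P_0(\text{decide }H_1)+\pi_1P_1(\text{decide }H_0)$, where the known weights $\pi_0+\pi_1=1$ combine priors and costs. It is minimized by the test

$$\pi_1P_1(u)-\pi_0P_0(u)>0. \tag{T.1}$$

We are given $l$ independent examples under each hypothesis. Let $l^*(N,\epsilon)$ be the least $l$ such that, for any weights, some training procedure has expected excess risk at most $\epsilon$ for all such systems. Write $m=\lfloor k/2\rfloor$.

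**Theorem 1.1** *There is a constant $C$, depending only on $k$ and $\eta$, such that for $N\ge C$ and $0<\epsilon\le1/C$,*

$$\frac{l_0}{C}\le l^*(N,\epsilon)\le(\ln N)^C\,l_0,\qquad l_0=\min\left\{\frac{N^m}{\epsilon^4}+\frac1{\epsilon^{2k+2}},\ \frac{N^k}{\epsilon^2}\right\}.$$

There are thus three regimes, of which the second disappears for $k=2$.

| Accuracy | Sample size, up to logarithms |
|---|---|
| $\epsilon\ge N^{-m/(2k-2)}$ | $N^m/\epsilon^4$ |
| $N^{-1/2}\le\epsilon\le N^{-m/(2k-2)}$ | $1/\epsilon^{2k+2}$ |
| $\epsilon\le N^{-1/2}$ | $N^k/\epsilon^2$ |

The saving over $N^k/\epsilon^2$ comes entirely from the fact that probabilities are nonnegative.

The closest earlier result is that of Eskenazis and Ivanisvili [9]. They showed that a *bounded* polynomial of degree $k$ on the cube can be learned to $L^2$ error $\epsilon$ from $O(\epsilon^{-2k-2}\ln N)$ random values. The metric entropy of that class is studied in [10]. Their main tool, the Bohnenblust–Hille inequality, needs a two-sided bound, whereas a density is bounded only from below.

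Blekherman [4] estimated the volume of the set of nonnegative forms on the sphere, and the scale $N^{-1/2}$ appears there. The case $k=2$ of our first inequality is essentially the logarithmic bound of Nemirovski *et al.* [18]. Estimation of binary distributions under sparsity assumptions is treated in [3, 21]. Other borrowed ideas are credited where they are used.

Section 2 collects the tools. Sections 3.1–3.3 prove the upper bound, and Section 3.4 gives the polynomial-time procedure. Section 4 presents two examples that prove the lower bound.

## 2 Preliminaries

Throughout, $N$ is large, $C$ denotes constants depending only on $k$ and $\eta$, and $\Lambda$ denotes factors of the form $(\ln N)^C$. Both may change between occurrences.

A tensor $E$ of order $j$ is an element of $(\mathbb R^N)^{\otimes j}$. Its index positions $[j]=\{1,\dots,j\}$ are called *legs*. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries, also for matrices.

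For $I\subseteq[j]$, the *flattening* $E_I$ is the matrix whose rows are indexed by the legs in $I$ and whose columns are indexed by the others. We put

$$\|E\|_I=\|E_I\|_{op},\qquad \Gamma_I=E_IE_I^T.$$

For $j\ge2$, let $[E]$ be the maximum of $\|E\|_I$ over nonempty proper subsets $I$. For $j=1$, let $[E]=\|E\|_\infty$.

An operator on some of the legs acts as the identity on the others. Its *marginal* on $J$ is its partial trace over those of its legs that are outside $J$. For instance, the marginal of $\Gamma_I$ on $J\subseteq I$ is $\Gamma_J$.

We use four standard facts.

**(P1)** Let $g$ be a polynomial of degree at most $k$ in independent standard Gaussians, or in independent bits with means in $[\eta,1-\eta]$. Then $\|g\|_{L^q}\le(Cq)^{k/2}\|g\|_{L^2}$ for $q\ge2$. For uniform signs, $\|g\|_{L^2}\le e^k\|g\|_{L^1}$ [19].

**(P2)** The mean of a product of centered jointly Gaussian variables is the sum, over pairings, of the products of covariances. A joint cumulant of several such products is the same sum over the pairings that connect them [20].

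**(P3)** If $Z$ is a centered Gaussian matrix with dimensions at most $N^C$ and $q\ge\ln N$, then [16]

$$(\mathbb E\|Z\|_{op}^q)^{1/q}\le C\sqrt q\,\max(\|\mathbb EZZ^T\|_{op},\|\mathbb EZ^TZ\|_{op})^{1/2}.$$

This can be iterated as in [12]. Contract some legs of a tensor with independent standard Gaussian vectors, and split the others into rows and columns. For any fixed $A$, except with probability $N^{-A}$, the resulting operator norm is at most $\Lambda$ times the largest operator norm of a flattening that extends this split.

**(P4)** If $\mathbb E\sup_{x\in\mathcal X}\langle g,x\rangle\le w$ for a standard Gaussian vector $g$, then $\mathcal X$ is covered by $\exp(Cw^2/\epsilon^2)$ balls of radius $\epsilon$ (Sudakov's inequality [15]).

Let $\mathcal P$ be the set of multilinear polynomials $F(x)=\sum_{|S|\le k}c_Sx_S$, where $x_S=\prod_{i\in S}x_i$, that are nonnegative on $[-1,1]^N$ and satisfy $F(0)=1$. Let $F_j$ be the symmetric tensor with entry $c_{\{i_1,\dots,i_j\}}$ at distinct indices and zero elsewhere. Since $F$ has $L^1$ norm one on uniform signs, (P1) gives $\|F_j\|\le C$.

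**Lemma 2.1** *Let $P=P_{p,c}$ have order $k$, and let $\hat p\in[\eta,1-\eta]^N$.*

*(i) The polynomial $F(x)=\sum c_Sx_S$ belongs to $\mathcal P$.*

*(ii) For any coefficients $\hat c=(\hat c_S)_{|S|\le k}$, we have $\|P_{\hat p,\hat c}-P\|_1\le C(\|\hat c-c\|+\|\hat p-p\|)$.*

*(iii) Suppose $\|\hat p-p\|\le1$. For $u\sim P$, let $X$ be the tensor of order $j\le k$ with entries $\prod_t(u_{i_t}-\hat p_{i_t})$ at distinct indices and zero elsewhere. Then $\|\mathbb EX-F_j\|\le C\|\hat p-p\|$, and*

$$\|\langle X,A\rangle\|_{L^q}\le(Cq)^{k/2}\|A\|\quad\text{for all }A\text{ and }q\ge2. \tag{2.1}$$

**Proof:** Part (i) follows from $F(x)=\mathbb E\prod_i(1+x_i(u_i-p_i))$.

For (ii), write $P_{p,c}=\sum c_S\partial_S\mu_p$, with derivatives taken in $p$. For $|S|\le k+1$, the functions $\partial_S\mu_p/\mu_p$ are orthogonal in $L^2(\mu_p)$ and have bounded norms. Hence $\|\sum a_S\partial_S\mu_p\|_1\le C\|a\|$. The derivative of $P_{p,c}$ in a direction $v$ has coefficients $a_S=\sum_{i\in S}c_{S\setminus i}v_i$, of norm at most $C\|v\|$. Now move $p$ to $\hat p$, and then change $c$ to $\hat c$.

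For (iii), put $v=p-\hat p$ and expand

$$\prod_{i\in S}(u_i-\hat p_i)=\sum_{S'\subseteq S}v_{S\setminus S'}\prod_{i\in S'}(u_i-p_i).$$

The Cauchy–Schwarz inequality gives the bias bound and $\|\langle X,A\rangle\|_{L^2(\mu_p)}\le C\|A\|$. Since $P/\mu_p$ has bounded $L^2(\mu_p)$ norm, (P1) with exponent $2q$ gives (2.1). □

Given a tensor $E$ with distinguished legs $1,\dots,n$, where $n\ge1$, a *diagram* is a tensor formed from $D$ copies of $E$ as follows. For each $t>n$, some of the copies of leg $t$ are contracted in pairs. All other legs remain *free*.

**Lemma 2.2** *(i) If $[E]\le1$, every connected diagram $\mathcal G$ with $D\ge2$ satisfies $[\mathcal G]\le1$.*

*(ii) If all legs of several tensors are contracted in pairs, and no tensor is contracted with itself, the result is at most the product of their Euclidean norms in absolute value.*

**Proof:** For (i), divide the free legs into nonempty sets of inputs and outputs. List first the copies whose free legs are all inputs, by decreasing graph distance from the other copies. Next list those with both kinds. List last those with only outputs, by increasing distance from the copies of the first two kinds.

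Each copy now has an input or an earlier neighbor, and also an output or a later neighbor. The flattening is therefore a composition of proper flattenings of $E$, tensored with identities.

For (ii), merge the tensors two at a time and apply the Cauchy–Schwarz inequality. □

## 3 Empirical Implementation of the Fusion Rule

To bound a linear function of $F\in\mathcal P$, we average $F$ against a distribution with prescribed moments. We first construct such distributions. We then derive two inequalities and use them to cover $\mathcal P$ by few balls.

### 3.1 Realizable Correlations

We compute in the algebra of polynomials in $\xi_1,\dots,\xi_N$ in which all $\xi_i^2$ and all monomials of degree greater than $k$ are set to zero. For a tensor of order $j$, write $E(\xi)=\langle E,\xi^{\otimes j}\rangle$. An element $K$ has *size at most $s$* if $K=\sum_{j=1}^kE_j(\xi)$ with $E_j$ of order $j$ and $[E_j]\le s$.

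Put $\langle F,\sum a_S\xi_S\rangle=\sum c_Sa_S$. Then $\langle F,E(\xi)\rangle=\langle F_j,E\rangle$ and $\langle F,e^{\langle\xi,z\rangle}\rangle=F(z)$.

Since $\sum\xi_i^2=0$, a standard Gaussian vector $x$ satisfies

$$\mathbb E\,e^{\alpha\langle\xi,x\rangle}\varphi(x)=\mathbb E\,\varphi(x+\alpha\xi) \tag{3.1}$$

for every polynomial $\varphi$ with coefficients in the algebra.

**Theorem 3.1** *If $K$ has size at most $1/\Lambda$, there is a random vector $z\in[-1,1]^N$ with $\mathbb Ee^{\langle\xi,z\rangle}=e^K$. In particular, $\langle F,e^K\rangle\ge0$ for all $F\in\mathcal P$.*

**Proof:** We first allow $z$ to be unbounded. Write $K_z=\log\mathbb Ee^{\langle\xi,z\rangle}$, which is additive over independent summands. For $E$ of order $j$ with $[E]\le1$, and $0<\alpha,\beta\le1$, take

$$z=\beta E(\cdot,x^2,\dots,x^j)+\alpha(x^2+\dots+x^j),$$

where the $x^t$ are independent standard Gaussian vectors.

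By (3.1) and (P2), $K_z$ is a sum of connected diagrams with $n=1$. Those with $D$ copies have weights at most $\beta^D$, and only $D\le k$ contributes. The term $D=1$ equals $\beta\alpha^{j-1}E(\xi)$. By Lemma 2.2(i), the rest has size at most $C\beta^2$.

Let $K$ have size at most $s$, where $s$ is small. Add independent vectors of this form for $j=1,\dots,k$, with $\alpha=s^{1/(4k)}$ and $\beta=s\alpha^{1-j}\le s^{3/4}$. Their sum realizes $K$ up to an error of size at most $Cs^{3/2}\le s/2$. By (P1), its coordinates have $L^q$ norm at most $Cq^{k/2}s^{1/(4k)}$.

Repeat the construction on the error with $s/2$, and so on. The resulting series converges in every $L^q$. Its sum $z$ satisfies

$$K_z=K,\qquad \|z_i\|_{L^q}\le Cq^{k/2}s^{1/(4k)}. \tag{3.2}$$

We now remove the tails and repair the moments by a small mixture, as in [1]. Define $K'$ by $e^{K'}-1=(e^K-1)/(1-\tau)$. Each coefficient of $K'-K$ is at most $C\tau s$ in absolute value. Thus $K'$ has size at most $2s$ for $\tau=1/(CN^k)$.

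Construct $z$ for $K'$. Take $q=A\ln N$ with $A$ a large constant, and take $s\le1/\Lambda$ so small that (3.2) gives $\|z_i\|_{L^q}\le1/e$. The event $\mathcal B=\{\|z\|_\infty>1\}$ has probability at most $Ne^{-q}$. By the Cauchy–Schwarz inequality, the numbers

$$w_S=\frac{1-\tau}{\tau}\,\mathbb E[z_S1_{\mathcal B}],\qquad 1\le|S|\le k,$$

satisfy $\sum|w_S|\le1$. With probability $1-\tau$, use the vector $z1_{\mathcal B^c}$. With probability $\tau$, draw from the density $1+\sum w_Sx_S$ on $\{-1,1\}^N$. This mixture has moments $(1-\tau)\mathbb Ez_S$, as required. □

### 3.2 Two Inequalities

For $U\subseteq[j]$, put

$$\mathcal I(U)=\{I: I\cap U\ne\emptyset,\ |I|\le m\},\qquad \mathcal J(U)=\{I: I\supseteq U,\ |I|\le m-1\}.$$

Let $\|\mathcal G\|_*$ be the Euclidean norm of the entries of $\mathcal G$ with distinct indices.

**Lemma 3.1** *Let $m<j\le k$, and let $U=\{1,\dots,n\}$ with $n\in\{1,2\}$. Suppose $\|E\|_I\le1$ for all $I\in\mathcal I(U)$. Then for all $F\in\mathcal P$,*

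$$|\langle F_j,E\rangle|\le\Lambda\Big(1+\sum_{\mathcal G}\|\mathcal G\|_*\Big),$$

*where the sum is over diagrams with an even number $D\ge4$ of copies and at most $k$ free legs. In each such diagram, the set of free legs of every copy belongs to $\mathcal J(U)$.*

**Proof:** Take independent standard Gaussian vectors $x^t$ for $t>n$, and let $Y=E(\cdot,x^{n+1},\dots,x^j)$, a random tensor of order $n$. Writing $x^t\otimes x^t=\mathrm{Id}+(x^t\otimes x^t-\mathrm{Id})$ gives

$$Y\otimes Y=\sum_{A\subseteq[j]\setminus U}V_A.$$

Here $V_A$ is $\Gamma_{U\cup A}$ with the two copies of each leg $t\in A$ contracted with $x^t\otimes x^t-\mathrm{Id}$. Let $V$ be the sum of the $V_A$ with $n+|A|\le m$.

We first show that $[Y]$ and $[V]$ are at most $\Lambda$, except with probability less than any fixed power of $1/N$. For $Y$ and $n=1$, this follows from (P1). For $n=2$, it follows from (P3), because the smaller side of any split separating legs 1 and 2 belongs to $\mathcal I(U)$.

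For $V_A$, let $x'$ be an independent copy of $x$, and put $g=(x+x')/\sqrt2$ and $g'=(x-x')/\sqrt2$. Then

$$x\otimes x-\mathrm{Id}=\mathbb E_{x'}(g\otimes g'+g'\otimes g).$$

By Jensen's inequality and (P3), it suffices to bound the flattenings of $\Gamma_{U\cup A}$ that split its $2n$ distinguished legs. In such a flattening, one copy of $E$ has a distinguished input and the other has a distinguished output. Let $I$ be the inputs of the former and $I'$ the outputs of the latter. Both belong to $\mathcal I(U)$. Applying the copies in this order bounds the norm by $\|E\|_I\|E\|_{I'}\le1$.

Now define

$$h(\beta)=\mathbb E\Big\langle F,\ \exp\Big(\alpha\sum_{t>n}\langle\xi,x^t\rangle+\beta Y(\xi)-\frac{\beta^2}2V(\xi)\Big)\Big\rangle.$$

For $\alpha=1/\Lambda$ and $|\beta|\le1/\Lambda$, Theorem 3.1 shows that the integrand is nonnegative outside an event of the small probability just described. Its second moment is at most $N^C$, with $C$ independent of that probability. Hence $h(\beta)\ge-1$ on this interval.

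The function $h$ is a polynomial $\sum_{D\le k}h_D\beta^D$. By (3.1), $h_0=1$ and $h_1=\alpha^{j-n}\langle F_j,E\rangle$. Also $h_2=0$, because each omitted $V_A$ contributes degree $2(n+|A|)\ge2m+2>k$ in $\xi$. For even $D\ge4$, (3.1) and (P2) give $|h_D|\le C\sum\|\mathcal G\|_*$.

By equivalence of norms, each coefficient of a nonnegative polynomial of degree at most $k$ on $[-1,1]$ is at most $C$ times its average in absolute value. The average involves only even coefficients. Applying this to a rescaling of $h+1$ proves the inequality.

Finally, let $A$ be the set of legs $t>n$ that have a free copy in $\mathcal G$. Since $D$ is even, each has at least two free copies. Thus $nD+2|A|\le2m$, and $D\ge4$ gives $n+|A|\le m-1$. □

**Theorem 3.2** *Let $m<j\le k$.*

*(i) There is a factor $\Lambda_0=(\ln N)^C$ such that, for every $F\in\mathcal P$, every tensor $E$ of order $j$ and every pair $U$ of legs,*

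$$\langle F_j,E\rangle^2\le\Lambda_0^2\max\Big\{\max_{I\in\mathcal I(U)}\|\Gamma_I\|_{op},\ \max_{I\in\mathcal J(U)}\|\Gamma_I\|\Big\}. \tag{3.3}$$

*(ii) Let the slices $E(e_i,\cdot)$, $i\le N$, be independent centered Gaussian tensors with a common covariance $\Pi$, where $\operatorname{tr}\Pi\le1$ and $\|\Pi\|_{op}\le N^{-m}$. Then*

$$\mathbb E\sup_{F\in\mathcal P}|\langle F_j,E\rangle|\le\Lambda.$$

**Proof:** (i) By symmetry and scaling, assume that $U=\{1,2\}$ and that the maximum is one. Consider a diagram of Lemma 3.1, and let $I_v\in\mathcal J(U)$ be the free legs of its copy $v$.

The number $\|\mathcal G\|^2$ is the contraction of $\mathcal G$ with its mirror image. First contract each copy with its own image, obtaining $E_{I_v}^TE_{I_v}$. Lemma 2.2(ii) then gives $\|\mathcal G\|^2\le\prod_v\|\Gamma_{I_v}\|\le1$. Lemma 3.1 completes the proof.

(ii) Take $U=\{1\}$. For $I\in\mathcal I(U)$,

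$$\|\mathbb EE_IE_I^T\|_{op}\le\operatorname{tr}\Pi\le1,\qquad \|\mathbb EE_I^TE_I\|_{op}\le N^{|I|}\|\Pi\|_{op}\le1.$$

By (P3), Lemma 3.1 applies to $E/\Lambda$ except with probability $1/N$. The exceptional event contributes at most $C$ to the expectation, since $\mathbb E\|E\|^2\le N$. It remains to prove $\mathbb E\|\mathcal G\|_*^2\le1$.

Let copy $v$ have free legs $\{1\}\cup A_v$, so that $|A_v|\le m-2$. Let $\Pi_v$ be the partial trace of $\Pi$ over $A_v$. Then

$$\|\Pi_v\|^2\le\|\Pi_v\|_{op}\operatorname{tr}\Pi\le N^{|A_v|-m}\le N^{-2}.$$

Fix distinct indices on the $D$ first legs. The corresponding slices are independent. Hence the expected contraction with the mirror image is a contraction of the tensors $\Pi_v$, which is at most $N^{-D}$ by Lemma 2.2(ii). There are at most $N^D$ choices of indices. □

### 3.3 Sample Size

Let $U$ be a pair of legs and $R\ge1$. Consider positive semidefinite operators $\rho_I$ on the legs $I$, for $I\in\mathcal I(U)$. We call this family *$R$-admissible* if, for every $J\subsetneq I$, the marginal of $\rho_I$ on $J$ has operator norm at most $R^{|I\setminus J|}$. For $J=\emptyset$, the marginal is the trace. We associate with the family the operator

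$$G_U=\Big(1+\sum_I\rho_I\Big)^{-1}.$$

Note that $\|G_UT\|^2\le\langle T,G_UT\rangle$ for every tensor $T$.

**Lemma 3.2** *Let $T=F_j$, with $F\in\mathcal P$ and $m<j\le k$, and let $R=\lceil2\Lambda_0^2/\epsilon^2\rceil$. For each pair $U$ there is an $R$-admissible family with $\langle T,G_UT\rangle\le\epsilon^2$. Moreover, $\operatorname{tr}\rho_I\le R^2$ for all $I$, and $\operatorname{tr}\rho_I\le R$ when $|I|=m$.*

**Proof:** Start with $\rho_I=0$. At each step put

$$E=G_UT,\qquad \Phi=\langle T,E\rangle,\qquad \theta=\Phi^2/\Lambda_0^2.$$

Stop if $\Phi\le\epsilon^2$. Otherwise add an operator $A$ to one $\rho_I$ as follows.

- If $\|\Gamma_I\|_{op}\ge\theta$ for some $I\in\mathcal I(U)$, let $A$ be the projection onto a top eigenvector of $\Gamma_I$.
- If not, (3.3) gives $I\in\mathcal J(U)$ with $\|\Gamma_I\|\ge\theta$. Let $A=\Gamma_I/\theta$.

In both cases $0\preceq A\preceq1$ and $\langle E,AE\rangle\ge\theta$. The operator $G_U$ decreases by

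$$G_UA^{1/2}(1+A^{1/2}G_UA^{1/2})^{-1}A^{1/2}G_U\succeq\tfrac12G_UAG_U.$$

Thus $\Phi$ falls by at least $\theta/2$, and $1/\Phi$ rises by at least $1/(2\Lambda_0^2)$. There are at most $R$ steps.

In the first case, all marginals of $A$ have norm at most one. In the second case, the marginal on a set $J$ that meets $U$ is $\Gamma_J/\theta$, again of norm at most one. If $J$ misses $U$, then $|I\setminus J|\ge2$, and the norm is at most $\operatorname{tr}A\le\Phi/\theta\le R$. Summing over the steps proves all the claims. □

The operators $1-G_U$ nearly fix $T$, but they need not commute. The next lemma controls their product.

**Lemma 3.3** *Given an $R$-admissible family for each pair $U\subseteq[j]$, let $L=\prod_U(1-G_U)$, in any fixed order. Then*

$$L=B_0+\sum_{t=1}^jB_t\otimes\mathrm{Id}_t,$$

*where $\|B_0\|^2\le CR^j$, and $B_t$ acts on the legs other than $t$ with $\|B_t\|_{op}\le1$ and $\|B_t\|^2\le CR^{j-1}$.*

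**Proof:** Call $B$ a *$W$-term* if it acts on the legs $W$ and satisfies $\|B\|^2\le R^{|W|}$ as a matrix on those legs. The identity is an $\emptyset$-term.

Fix one family, and write $G^W=(1+\sum_{I\subseteq W}\rho_I)^{-1}$. Then

$$G_U=G^W-\sum_{I\not\subseteq W}G^W\rho_IG_U.$$

Apply this identity to the last factor with $W\cup I$ in place of $W$, and continue. This expresses $G_U$ as a signed sum of at most $C$ products

$$G^{W_0}\rho_{I_1}G^{W_1}\cdots\rho_{I_s}G^{W_s},\qquad W_0=W,\quad W_i=W_{i-1}\cup I_i\ne W_{i-1}.$$

If $B$ is a $W$-term, so is $BG^W$. We claim that $B\rho_IG^{W\cup I}$ is a $(W\cup I)$-term when $I\not\subseteq W$. Indeed, $\rho_I^{1/2}G^{W\cup I}$ has operator norm at most one. On the legs $W\cup I$, the number $\|B\rho_I^{1/2}\|^2$ is the trace of the product of the marginals of $B^TB$ and $\rho_I$ on $W\cap I$. It is therefore at most $R^{|W|}R^{|I\setminus W|}$.

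Hence $B(1-G_U)$ is a signed sum of at most $C$ terms, with leg sets containing $W$. All these sets can be taken to meet $U$. For if $W$ misses $U$, then $G^W=1$, and the product with $s=0$ cancels $B$.

It follows that $L$ is a signed sum of at most $C$ terms whose leg sets meet every pair, and so miss at most one leg. Let $B_0$ collect the terms that miss no leg, and $B_t$ those that miss leg $t$. This gives the Euclidean bounds.

Finally, set to zero every $\rho_I$ with $t\in I$, in all families. This removes precisely the terms that contain leg $t$ and leaves the others unchanged. Thus $B_t\otimes\mathrm{Id}_t$ is itself a product of operators of norm at most one. □

**Theorem 3.3** *For $N^{-1/2}\le\epsilon\le1/2$, the coefficient vectors of $\mathcal P$ can be covered by $\exp\big(\Lambda(N^m\epsilon^{-2}+\epsilon^{-2k})\big)$ Euclidean balls of radius $C\epsilon$.*

**Proof:** We cover the tensors $T=F_j$ for each $j$ separately. For $j\le m$, they lie in a bounded ball of dimension at most $N^m$, so the claim is immediate. For $j>m$, we divide them into cells in three stages.

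*First stage.* Take the families of Lemma 3.2, and delete the eigenvalues of each $\rho_I$ that are below $2^{-k-2}$. This preserves admissibility and leaves rank at most $C\operatorname{tr}\rho_I$. Replace each family by an element of a fixed $2^{-k-2}$-net, in operator norm, of such truncated admissible families. Since $R\le\Lambda N$, the logarithm of the number of choices is at most

$$C(N^mR+N^{m-1}R^2)\ln N\le\Lambda N^m\epsilon^{-2}.$$

Each sum $\sum\rho_I$ changes by at most $1/2$ in operator norm, so now $\langle T,G_UT\rangle\le2\epsilon^2$. Within a cell the operator $L$ is fixed, and telescoping gives $\|T-LT\|\le C\epsilon$.

*Second stage.* Apply Theorem 3.2(ii) on leg $t$, with $\Pi=B_t^TB_t/(CR^{j-1}+N^m)$. It shows that the set $\{(B_t\otimes\mathrm{Id}_t)F_j:F\in\mathcal P\}$ satisfies the hypothesis of (P4) with $w^2=\Lambda(R^{j-1}+N^m)$. We subdivide the cells according to an $\epsilon$-cover of this set, for every $t$. This adds at most $\Lambda(\epsilon^{-2j}+N^m\epsilon^{-2})$ to the logarithm of their number.

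*Third stage.* The difference $\Delta$ of two tensors in one cell now satisfies $\|(1-B_0)\Delta\|\le C\epsilon$. Let $Z$ be the span of the right singular vectors of $1-B_0$ with singular value below $1/2$. Then $\Delta$ is within $C\epsilon$ of $Z$.

On $Z$ we have $\|B_0x\|\ge\|x\|/2$, so $\dim Z\le4\|B_0\|^2\le CR^j$. Covering a bounded ball of $Z$ adds at most $\Lambda\epsilon^{-2j}$. □

**Corollary 3.1** *For $0<\epsilon\le1/2$, a distribution of order $k$ can be estimated with expected $L^1$ error at most $\epsilon$ from $\Lambda l_0$ examples. The upper bound of Theorem 1.1 holds.*

**Proof:** It suffices to attain error $C\epsilon$. We may use signed estimates, since passing to a nearest probability distribution at most doubles the error and makes it at most 2.

From $CN/\epsilon^2$ examples, compute the sample means and clip them to $[\eta,1-\eta]$. This gives $\mathbb E\|\hat p-p\|^2\le\epsilon^2$. The event $\|\hat p-p\|>1$ is therefore negligible.

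If $\epsilon\le N^{-1/2}$, average the tensors of Lemma 2.1(iii) over $CN^k/\epsilon^2$ new examples, and use Lemma 2.1(ii).

Otherwise let $Q_1,\dots,Q_M$ be the functions $P_{\hat p,\hat c}$, where $\hat c$ ranges over the centers in Theorem 3.3. Let $P_l$ be the empirical distribution of $l$ new examples. Following the minimum distance method [7], select the candidate $Q$ that minimizes

$$\max_{a,b}\Big|\sum_u(Q-P_l)(u)\,\operatorname{sign}(Q_a-Q_b)(u)\Big|.$$

The triangle inequality and Hoeffding's inequality give

$$\mathbb E\|Q-P\|_1\le3\,\mathbb E\min_a\|Q_a-P\|_1+C\sqrt{\ln(2M)/l}.$$

By Lemma 2.1(ii), this is at most $C\epsilon$ for $l=\Lambda l_0$.

Finally, substituting estimates $\hat P_0,\hat P_1$ in (T.1) increases the risk by at most $\pi_0\|\hat P_0-P_0\|_1+\pi_1\|\hat P_1-P_1\|_1$. □

**Remark 3.1** A guarantee with confidence $1-\lambda$ follows by training $O(\ln(2/\lambda))$ rules with accuracy $\epsilon/4$ and selecting the best on a validation sample. The criterion in [22] is disagreement with the optimal test, which requires a margin. Excess risk requires none.

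### 3.4 Polynomial-Time Implementation

The cover in Theorem 3.3 is exponentially large. We avoid it by estimating the matrices $\Gamma_I$ from data. Such Gram matrices are also used in tensor completion [17].

**Lemma 3.4** *Let $X$ be a random $a\times b$ matrix with mean $T$ that satisfies (2.1), where $a\le N^m$ and $ab\le N^{2m}$. Fix $A$, and let $N^{-A}\le\delta\le1$. From $\Lambda N^m/\delta^2$ independent copies, one can estimate $TT^T$ in polynomial time within $\delta$ in operator norm, with failure probability at most $N^{-A}$.*

**Proof:** For a sum $W$ of independent centered $a\times b$ matrices $S_i$, we have [23]

$$\mathbb E\|W\|_{op}^2\le C\ln^2(a+b)\Big(\|\mathbb EWW^T\|_{op}+\|\mathbb EW^TW\|_{op}+\mathbb E\max_i\|S_i\|_{op}^2\Big).$$

Let $T+W_1$ and $T+W_2$ be independent averages of $l$ copies, where $N^m\le l\le N^C$. We bound the variances by (2.1) with $q=2$. We bound the maximum through Euclidean norms, by (2.1) with $q$ of order $\ln N$. This yields

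$$\mathbb E\|W_2\|_{op}^2\le\Lambda\frac{a+b}l,\qquad \mathbb E\|W_1B^T\|_{op}^2\le\Lambda\frac al\|B\|_{op}^2$$

for every fixed $a\times b$ matrix $B$, where we used $\|B\|^2\le a\|B\|_{op}^2$.

Take $B=T$ and, conditionally, $B=W_2$. Then $(T+W_1)(T+W_2)^T$ has expected error at most $\Lambda(\sqrt{N^m/l}+N^m/l)$. With the stated sample size, its symmetric part is within $\delta/3$ with probability at least $3/4$. Repeat $C\ln N$ times, and select an estimate that is within $2\delta/3$ of a majority of them. □

For odd $k$, the top tensor has too many entries for Lemma 3.4. The next lemma reduces it to a few slices. It uses the greedy decomposition of [11], applied recursively in the spirit of [6, 13].

**Lemma 3.5** *Let $k$ be odd and $F\in\mathcal P$. If $\|F_k(e_i,\cdot)\|\le\tau\le1$ for all $i$, then $\|F_k\|\le\Lambda\tau^{1/C}$.*

**Proof:** Consider tensors $A_1,\dots,A_s$ of norm at most one, with positive orders $d_b$ summing to $k$. Suppose first that $[A_b]\le\delta$ for all $b$. For $\lambda=(\Lambda\delta)^{-1/k}\ge1$, Theorem 3.1 shows that the polynomial

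$$\Big\langle F,\ \exp\sum_by_b\lambda^{d_b}A_b(\xi)\Big\rangle$$

is nonnegative for $y\in[-1,1]^s$. Its average involves only even degrees in $\xi$, and so is at most $C\lambda^{k-1}$. Its coefficient of $y_1\cdots y_s$ is $\lambda^k\langle F_k,\bigotimes A_b\rangle$. Equivalence of norms gives

$$\Big|\Big\langle F_k,\bigotimes A_b\Big\rangle\Big|\le\Lambda\delta^{1/k}.$$

This bound is trivial if $\lambda<1$.

Call a unit tensor *simple* if it is a product across a proper split of its legs, or if it has order one and is a coordinate vector. From an arbitrary $A_b$, repeatedly subtract its projection onto a simple tensor, until the remainder has $[\cdot]\le\delta$. Each step lowers the squared norm by at least $\delta^2$, so there are at most $\delta^{-2}$ steps.

Let $\alpha_s$ be the largest correlation of $F_k$ with a product of at least $s$ factors of norm at most one, and put $\alpha_{k+1}=0$. Replacing the factors by their remainders, one at a time, gives

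$$\alpha_s\le\Lambda\delta^{1/k}+k\delta^{-2}\max(\alpha_{s+1},\tau).$$

Optimizing $\delta$ yields $\alpha_s\le\Lambda\max(\alpha_{s+1},\tau)^{1/(2k+1)}$. Iterate down to $\alpha_1=\|F_k\|$. □

**Theorem 3.4** *For systems of fixed order $k$ and $0<\epsilon\le1/2$, a rule with expected excess risk at most $\epsilon$ can be trained from $N^m(\epsilon^{-1}\ln N)^C$ examples. Training and evaluation take a number of arithmetic operations polynomial in $N$ and $1/\epsilon$.*

**Proof:** For $\epsilon\le N^{-1/2}$, use sample averages as in Corollary 3.1. Otherwise, first estimate $p$ within a sufficiently high power of $\epsilon/\Lambda$, with failure probability at most $\epsilon$. By Lemma 2.1(iii), the resulting bias is negligible at every tolerance below. It suffices to estimate each $F_j$ within $C\epsilon$. For $j\le m$, use sample averages.

Let $m<j\le2m$ and $T=F_j$. For each pair $U$, start with $\rho_I=0$, and define $E$ and $\Phi$ as in Lemma 3.2. Put $\delta=\epsilon^3/\Lambda_0^2$. We have $\|\Gamma_I\|\le\|E\|_I\|E\|$ and $\|E\|^2\le\Phi$. Hence, while $\Phi>\epsilon^2$, inequality (3.3) gives

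$$\max_{I\in\mathcal I(U)}\|E\|_I\ge\Phi^{3/2}/\Lambda_0^2\ge\delta.$$

The tensor $G_UX$ satisfies (2.1). Using new examples and Lemma 3.4, estimate every $\Gamma_I$ within $\delta^2/4$. Choose the set $I$ and the eigenvector with the largest estimated eigenvalue, and add the projection onto this vector to $\rho_I$. The calculation in Lemma 3.2 shows that $\Phi$ falls by at least $\delta^2/4$ while it exceeds $\epsilon^2$. It never increases.

After $R=\lceil C/\delta^2\rceil$ rounds we have $R$-admissible families with $\|T-LT\|\le C\epsilon$. Lemma 3.3 gives $\|L\|^2\le CNR^j$. The average of $LX$ over $CNR^j/\epsilon^3$ further examples is therefore within $C\epsilon$ of $T$, except with probability $\epsilon$.

It remains to treat $j=k=2m+1$. Let $\tau=(\epsilon/\Lambda)^C$. By Lemma 3.4 with $a=1$, estimate all $\|F_k(e_i,\cdot)\|^2$ within $\tau^2$, using one common sample. At most $C/\tau^2$ indices have estimates above $2\tau^2$.

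Setting these variables to zero preserves membership in $\mathcal P$. By Lemma 3.5, the entries that involve none of them have total norm at most $\epsilon$, and we estimate those entries by zero. Each selected slice has order $2m$ and satisfies (3.3), as is seen by testing $F_k$ against $E\otimes e_i$. We estimate it within $\epsilon\tau$ by the preceding procedure, with failure probability at most $C\epsilon\tau^2$.

All tolerances are fixed powers of $\epsilon/\Lambda$, and all matrices have dimension at most $N^k$. Substituting the signed estimates $P_{\hat p,\hat c}$ in (T.1) and rescaling $\epsilon$ completes the proof. □

## 4 Examples

We take equal weights and write $z_i=2u_i-1$. The systems below are given by densities $f_0,f_1$ with respect to the uniform distribution. They have degree at most $k$ and no linear terms. Hence they have order $k$, and every detector taken alone is a fair coin.

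**Lemma 4.1** *Let $s$ be uniform on a set containing at least half of $\{-1,1\}^D$. Suppose the associated densities satisfy*

$$h:=f_1-f_0=\frac{\gamma}{\sqrt D}\sum_{t=1}^Ds_t\chi_t,\qquad \mathbb E_s\|f_i-1\|_{L^2}^2\le\gamma^2\quad(i=0,1),$$

*where the $\chi_t$ are distinct monomials of degree at most $k$. If $4l\gamma^2+2\le e^{-2k}D/4$, every training procedure has average excess risk at least $e^{-k}\gamma/8$.*

**Proof:** Represent a possibly randomized rule by a function $\psi$ with values in $[-1,1]$. Its excess risk is $(\|h\|_{L^1}-\langle\psi,h\rangle)/4$. By (P1), $\|h\|_{L^1}\ge e^{-k}\gamma$.

Comparing with the uniform distribution, and bounding relative entropy by $\chi^2$ divergence, shows that the mutual information between $s$ and the sample is at most $2l\gamma^2$. So the posterior of $s$ has expected relative entropy at most $2l\gamma^2+\ln2$ with respect to the uniform distribution on $\{-1,1\}^D$.

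By superadditivity and Pinsker's inequality, the posterior mean $\bar s$ satisfies $\mathbb E\|\bar s\|^2\le4l\gamma^2+2$. Therefore

$$\mathbb E\langle\psi,h\rangle\le\gamma\sqrt{\mathbb E\|\bar s\|^2/D}\le e^{-k}\gamma/2.\qquad\Box$$

**Theorem 4.1** *The lower bound of Theorem 1.1 holds.*

**Proof:** Put $r=\lfloor(16e^k\epsilon)^{-2}\rfloor$ and $\gamma=r^{-1/2}$. The excess risk in Lemma 4.1 is then at least $2\epsilon$. Thus any family satisfying its hypotheses, with $D$ above a constant, gives $l^*\ge Dr/C$.

*First example.* Suppose $\epsilon\ge N^{-1/2}$. Take two disjoint groups of $\lfloor N/2\rfloor$ detectors. Let $\chi_a$ and $\omega_b$ be the monomials of degree $m$ in the first and second groups. There are $M=\binom{\lfloor N/2\rfloor}{m}\ge r$ of each. With independent signs $s_{ab}$, put

$$q_a=\frac1{\sqrt M}\sum_{b=1}^Ms_{ab}\omega_b,\qquad f_{1},f_0=\frac12+\frac1{4r}\sum_{a=1}^r(\chi_a\pm q_a)^2.$$

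These are even densities of degree at most $2m$. Their difference $h=r^{-1}\sum\chi_aq_a$ has the required form, with $D=rM$. Moreover,

$$f_i-1=\pm\frac h2+\frac1{4r}\sum_a(q_a^2-1).$$

For fixed $z$, the variables $q_a^2-1$ are independent and centered, with variance at most 2. Hence $\mathbb E_s\|f_i-1\|_{L^2}^2\le\gamma^2$. We obtain

$$l^*\ge r^2M/C\ge N^m/(C\epsilon^4).$$

*Second example.* Use only $n=\min(N,r)$ detectors, and let the $\chi_t$ be their $D=\binom nk$ monomials of degree $k$. Define $h$ as in Lemma 4.1, and let $f_1,f_0=1\pm h/2$. For independent signs $s_t$, Hoeffding's inequality gives

$$\Pr\{\max_z|h(z)|>2\}\le2^{n+1}e^{-2r}\le1/2.$$

At least half of the sign vectors therefore give densities, and

$$l^*\ge\frac{\min(N,\epsilon^{-2})^k}{C\epsilon^2}.$$

The two examples together give $l^*\ge l_0/C$. □

## 5 Conclusions

For detectors with correlations of fixed order and nondegenerate firing probabilities, we have determined the minimax sample size up to a power of $\ln N$, for all large $N$ and small $\epsilon$. Averaging every coefficient is optimal once $\epsilon\le N^{-1/2}$. At coarser accuracies, nonnegativity reduces the requirement, down to about $N^{\lfloor k/2\rfloor}$ examples. That power of $N$ can be attained in polynomial time.

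Several questions remain. The polynomial-time procedure uses a higher power of $1/\epsilon$ than the minimax bound, and we do not know whether this is necessary. Our constants and logarithmic exponents depend on $k$ and $\eta$. The results therefore do not cover orders that grow with $N$, or false-alarm probabilities that tend to zero.
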